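\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mcx}{\mathcal{X}}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\mcc}{\mathcal{C}}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\mcg}{\mathcal{G}}
\newcommand{\mct}{\mathcal{T}}
\newcommand{\mbe}{\mathbb{E}}
\newcommand{\mbp}{\mathbb{P}}
\newcommand{\wto}{\widetilde{O}}
\newcommand{\Reg}{\texttt{Reg}_T}
\newcommand{\uV}{\overline{V}}
\newcommand{\lV}{\underline{V}}

\title{\LARGE \bf Online Reinforcement Learning with Few Policy Updates\\ and Little Memory: A Threshold for Square-Root Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
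\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
We study online reinforcement learning in a layered Markov decision process with $X$ states, $A$ actions and $T$ episodes of length $L$, when the learner may deploy only $U$ policies and keep only $M$ bits. We show that the minimax regret has three phases, and we determine their rates and boundaries up to logarithms and powers of $L$. If $M$ is below $X$, the regret is linear. Otherwise it is governed by the product $UM$. If $UM$ is above $XA$, a model-free algorithm attains regret $\sqrt{XAT}$, however the product is split. If $UM$ is below a small constant times $XA$, the exponent of $T$ jumps, and the rate becomes $L^{4/3}(X^2A^2/(UM))^{1/3}T^{2/3}$. For large $T$, our upper and lower bounds in this phase agree up to logarithms in all six parameters. The algorithm stores neither a model nor a Q-table nor the set of eliminated actions. It explores with sparse random policies and recovers the eliminated actions by repeating its earlier tests.
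\end{abstract}

{\bf \emph{--Keywords:} Markov decision process, reinforcement learning, regret minimization, policy updates, space complexity, occupancy measure.}

\section{Introduction}

An agent that learns to control an unknown system bears three costs. It loses reward while it explores, it has to replace the policy that is running, and it has to remember what it has seen. For tabular episodic Markov decision processes (MDPs), the first cost is well understood, and the other two have mostly been optimized one at a time.

Leon and Etesami \cite{leon} keep confidence sets for the whole model and solve a linear program over occupancy measures about $XA\log T$ times. Their UCRL-LP algorithm has regret $\wto(LX\sqrt{TA})$, and they ask whether ideas from Q-learning can remove the surplus factor $\sqrt X$. A broader question lies behind this one. Model-based methods can update very rarely because they remember everything, whereas Q-learning remembers less and updates more often. How many updates and how much memory does a learner need \emph{together}, and what happens when it has less?

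In this paper, we answer this question up to logarithms and powers of $L$. With these factors suppressed, both in the rates and in the conditions, the minimax regret with $U$ policies and $M$ bits is the smaller of $T$ and
\begin{equation}\label{eq:phases}
\begin{cases}
T, & M\lesssim X,\\[2pt]
\left(\frac{X^2A^2}{UM}\right)^{1/3}T^{2/3}, & M\gtrsim X,\ UM\lesssim XA,\\[4pt]
\sqrt{XAT}, & M\gtrsim X,\ UM\gtrsim XA.
\end{cases}
\end{equation}
The last two expressions do not meet at $UM=XA$. A learner that is slightly short of the threshold loses a power of $T$.

\subsection{Related Works}

We translate all bounds into our notation. Without resource limits, the minimax regret is of order $L\sqrt{XAT}$ \cite{azar,domingues,settling,zamir}. Optimistic Q-learning needs only $\wto(XA)$ bits \cite{jin18,li21}, and its lazy variants make $XA\,\mathrm{poly}(L)\log T$ policy changes \cite{bai,zhang20}. Among model-based methods, the algorithm of \cite{qiao} switches $O(XA\log\log T)$ times between deterministic policies. The algorithm of \cite{zhang22} deploys only $O(L+\log\log T)$ stochastic policies, and that paper shows that $\Omega(L/\log_A T+\log\log T)$ batches are necessary. Table \ref{tab} summarizes these guarantees. In each earlier entry, the product of updates and memory is at least $X^2A$.

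\begin{table}[t]
\centering
\caption{Guarantees without logarithms, powers of $L$ and lower-order terms.}
\label{tab}
\begin{tabular}{lccc}
\hline
Algorithm & Regret & Updates & Memory\\
\hline
UCRL-LP \cite{leon} & $X\sqrt{AT}$ & $XA$ & $X^2A$\\
Lazy Q-learning \cite{bai,zhang20} & $\sqrt{XAT}$ & $XA$ & $XA$\\
Multi-batch \cite{zhang22} & $\sqrt{XAT}$ & $1$ & $X^2A$\\
Theorem \ref{thm:above} & $\sqrt{XAT}$ & $\lceil XA/M\rceil$ & any $M\ge X$\\
\hline
\end{tabular}
\end{table}

The closest work concerns bandits, where a constant number of words suffices if the learner is fully adaptive \cite{liau}. Huang, Lyu, Zhu and Huang \cite{huang} prove that about $A/M$ batches are necessary and sufficient for $\wto(\sqrt{AT})$ regret with $A$ arms and $M$ bits, and \cite{lyu} treats Lipschitz bandits. Our threshold is the MDP counterpart of their result. The new difficulty is that a state must be reached before its actions can be tested. The learner has to reach many states at once, along nearly optimal routes, without being able to store which actions are nearly optimal.

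Several of our ingredients have precedents. We use action elimination \cite{evendar}, policy covers from reward-free exploration \cite{jin20}, and exploration bonuses inversely proportional to visit counts \cite{menard}. Recomputing information from stored earlier solutions is a device of streaming linear programming \cite{assadi}. Our soft maximum plays the role of path counting in parallel flow algorithms \cite{cohen}. The lower bound cuts the data stream into segments, as in \cite{shamir,dagan}, and uses the proof of the level-1 inequality \cite{odonnell}.

\subsection{Contributions}

Our contribution has three parts. The two upper bounds assume $M\ge L^4X$ and $U\ge L^2$, up to logarithms.
\begin{itemize}
\item If $UM\ge LXA$ up to logarithms, we obtain regret $\wto(L^3\sqrt{XAT}+L^9XA)$. Compared with \cite{leon}, and at the price of powers of $L$, this removes the factor $\sqrt X$ and lowers $UM$ from $X^3A^2$ to $XA$.
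\item If $UM\le cXA$ for a small constant $c$, we prove the $T^{2/3}$ lower bound in \eqref{eq:phases}, with the factor $L^{4/3}$. It allows data-dependent update times, history-dependent policies and unlimited computation.
\item We give an algorithm that matches this lower bound up to logarithms for large $T$, including the factor $L^{4/3}$.
\end{itemize}
We do not settle the remaining powers of $L$. In particular, the threshold is located only within a factor $\wto(L)$, and above it our leading term exceeds the unconstrained rate by $\wto(L^2)$.

\noindent\textbf{Notations:} The symbol $\wto$ hides powers of $\log(XAT/\delta)$, where $\delta$ is the failure probability. For a function $V$ on states, $PV(x,a)\triangleq\sum_yP(y|x,a)V(y)$ and $\mct V\triangleq r+PV$. For a set $\mcf$ of state-action pairs, $\mcf(x)\triangleq\{a:(x,a)\in\mcf\}$. An \emph{$\mcf$-policy} is one that plays only pairs in $\mcf$.

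\section{Problem Formulation}

The MDP has a known state space $\mcx$ of size $X$ and a known action space $\mca$ of size $A$. Playing $a$ in $x$ produces a reward in $[0,1]$ and a next state. They are drawn afresh from a fixed unknown law with mean reward $r(x,a)$ and transition probabilities $P(\cdot|x,a)$. We use the layered model of \cite{leon}.

\begin{assumption}
The states form known disjoint layers $\mcx_0=\{x_0\},\mcx_1,\dots,\mcx_L=\{x_L\}$, of sizes $X_0,\dots,X_L$, and every transition leads from one layer to the next.
\end{assumption}

A \emph{policy} is a possibly randomized rule that selects actions from the history of the current episode. It is \emph{Markov} if it uses only the current state. Let $V(\pi)$ be the expected total reward of $\pi$, let $V^*$ be the optimal value function, and let $\pi^*$ be a deterministic Markov policy that is optimal at every state. If $\pi^{(t)}$ is the policy of episode $t$, then
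\begin{equation}
\Reg=\sum_{t=1}^T\big(V^*(x_0)-V(\pi^{(t)})\big).
\end{equation}

\begin{definition}
An \emph{$(M,U)$-learner} has a random seed $\omega$ and a memory $m_t\in\{0,1\}^M$, with $m_0$ fixed. It divides the episodes into at most $U$ \emph{epochs} and runs one policy throughout each epoch. The memory $m_t$ is a function of $\omega$, $t$, $m_{t-1}$ and the trajectory of episode $t$. Whether an epoch begins with episode $t+1$, and with which policy, is a function of $(\omega,t,m_t)$.
\end{definition}

\begin{remark}
The free clock and the free workspace within an episode only strengthen the lower bound. Our algorithms use fresh coins and fit entirely in $M$ bits, including the description of the running policy.
\end{remark}

\section{Preliminaries: Occupancy Measures, Covers and Probes}

The occupancy measures $q^\pi(x)$ and $q^\pi(x,a)$ are the probabilities that $\pi$ visits $x$ and that it plays $(x,a)$. Fix a sufficiently large absolute integer $C$, and set
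\begin{gather*}
\iota=\lceil\log_2(2XAT/\delta)\rceil,\qquad p=L\iota,\qquad J=Cp\iota,\\
\eta=\frac1{3LJ},\qquad N_0=\frac{C\iota}{\eta^2},\qquad \Gamma=\frac{CXN_0\iota}{J}.
\end{gather*}
Thus $J=\wto(L)$, $\eta\le L^{-2}$ and $N_0=\wto(L^4)$.

\begin{definition}
A \emph{cover} $\mcc$ is a list of Markov policies $\pi_j$ with positive integers $n_j$. Each $\pi_j$ is run for $n_j$ episodes when it joins the list, and $\hat N(x)$ counts the visits to $x$ in these runs. We write $|\mcc|=\sum_jn_j$ and $N(x)=\sum_jn_jq^{\pi_j}(x)$. The \emph{level} of a state $x\ne x_L$ is
\[
\ell(x)=\big\lfloor\log_2\max\{1,\hat N(x)/(8N_0)\}\big\rfloor .
\]
We put $\alpha(x)=2^{-\ell(x)}$ and $s(x)=2^{\ell(x)}N_0$. The \emph{width} is $w(x)=\eta L\sqrt{\alpha(x)}$ if $\ell(x)\ge1$, and $w(x)=L$ otherwise.
\end{definition}

Since there are only $T$ episodes, $\ell(x)+\ln A\le\iota-1$.

We measure the quality of a cover as follows. Imagine that, on arrival at a state $x\ne x_L$, an independent \emph{alarm} rings with probability $\alpha(x)$. Let $\tau$ be the layer of the first alarm, with $\tau=L$ if there is none. Every state visited before $\tau$ has positive level, and under every policy
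\begin{equation}\label{eq:alarm}
\mbe\sum_{h<\tau}\alpha(x_h)\le\mbp\{\tau<L\}.
\end{equation}

\begin{definition}
A \emph{probe} is specified by a cover $\mcc$, a layer $h$, a set $B\subseteq\mca$ and a set of \emph{live} pairs in $\mcx_h\times B$. It runs the following policy for $|B||\mcc|$ episodes. Draw $\pi_j$ with probability $n_j/|\mcc|$ and follow it, except that in layer $h$ a uniform action $a\in B$ is drawn and is played if $(x_h,a)$ is live.
\end{definition}

A probe takes one epoch and gives each live pair $(x,a)$ at least $N(x)$ samples in expectation. We write $\hat PV$ and $\hat\mct V$ for the empirical versions of $PV$ and $\mct V$ based on the first $s(x)$ samples. Both are set to zero if $\ell(x)=0$. For $W:\mcx_{h+1}\to[0,1]$, define
\begin{equation}\label{eq:u}
u=\alpha+(1-\alpha)PW,\qquad \hat u=\alpha+(1-\alpha)\hat PW.
\end{equation}
Each of our probes estimates at most two functions, and they are fixed before it starts. The next lemma is proved in Appendix \ref{ap:good}.

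\begin{lemma}\label{lem:good}
With probability at least $1-\delta/4$, the following hold throughout the run.

(a) Every cover, at every stage of its construction, has $N(x)\le33s(x)$. If $\ell(x)\ge1$, then also $N(x)\ge3s(x)$.

(b) Every completed probe collects the required samples. At each live pair, $e^{-\eta}u\le\hat u\le e^{\eta}u$ for the estimated $W$, and $|\hat\mct V-\mct V|\le w(x)$ for each estimated $V$ with values in $[0,L-1]$.
\end{lemma}

We call this the \emph{good event}.

\section{Algorithm}

The main algorithm, ``Replayed Elimination with Sparse Covers'' (RESC), is given in Algorithm \ref{alg:main}. It works in $K$ phases. Each phase builds a cover for the surviving actions and uses it to create a new elimination test. We set
\[
K=\max\Big\{1,\Big\lceil\log_2\frac{T}{L^7XA}\Big\rceil\Big\},\qquad Z=K(J+1).
\]
The algorithm halts after $T$ episodes, and all statements refer to the part executed by then. If \textsc{Cover} fails to return, a state has no live action, or the memory would overflow, the learner keeps its current policy for good.

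\begin{algorithm}[t]
\caption{RESC Algorithm}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $\mcx$, $\mca$, $T$, $\delta$, buffer size $b\ge X$.
\For{$i=1,\dots,K$}
\State $\mcc_i\leftarrow\textsc{Cover}(2^{-i})$.
\State Sweep with $\mcc_i$ to get $\uV_i,\lV_i,\hat\pi$ by Eq. \eqref{eq:up}--\eqref{eq:low}.
\State Store $(\mcc_i,\uV_i,\lV_i)$ as filter $i$.
\EndFor
\State Run $\hat\pi$ in all remaining episodes.
\State
\Procedure{Cover}{$\zeta$}
\State $\mcc\leftarrow$ empty cover, and $W^-\leftarrow1$.
\For{$j=1,\dots,J$}
\State $k(x)\leftarrow\lceil CLX\,s(x)W^-(x)/\Gamma\rceil$ for $x\ne x_L$.
\State Sweep with $\mcc$ to get $W$ by Eq. \eqref{eq:W} and
\State \quad lists of $k(x)$ draws from $\sigma(\cdot|x)$ in Eq. \eqref{eq:sigma}.
\State \textbf{if} $W(x_0)\le\zeta$ \textbf{then return} $\mcc$.
\State $\pi_j(\cdot|x)\leftarrow$ a uniform entry of the list of $x$.
\State $n_j\leftarrow\lceil\Gamma/W(x_0)\rceil$, and $W^-\leftarrow W$.
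\State Run $\pi_j$ for $n_j$ episodes and add it to $\mcc$.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Sweeps and Replayed Elimination}

A \emph{sweep} visits the layers $h=L-1,\dots,0$. In layer $h$, it splits $\mca$ into consecutive blocks of $\min\{A,\lfloor b/X_h\rfloor\}$ actions, the last possibly shorter. Sweeps are numbered $z=1,2,\dots$ over the whole run, so $z\le Z$. Sweep $z$ handles each block $B$ in three steps.
\begin{enumerate}
\item Mark all pairs in $\mcx_h\times B$ as live.
\item For each stored filter $i$, oldest first, probe the live pairs with $\mcc_i$. With $w_i$ the width of $\mcc_i$, keep $(x,a)$ live only if
\begin{equation}\label{eq:test}
\hat\mct\uV_i(x,a)-\lV_i(x)\ge-(2(Z-z)+1)\,w_i(x).
\end{equation}
\item Probe the survivors with the cover of the sweep. Fold their estimates into running maxima, sums or samples kept for each state, and erase the data of the block.
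\end{enumerate}
Statistics are held for at most $b$ pairs at any time. A sweep has at most $L+2XA/b$ blocks.

Let $\mcf_z$ be the set of all survivors of sweep $z$. It is never stored. The sweep that ends a phase starts from $\uV(x_L)=\lV(x_L)=0$ and computes, for $x\in\mcx_h$,
\begin{align}
\uV(x)&=\min\Big\{L-h,\max_{a\in\mcf_z(x)}\hat\mct\uV(x,a)+w(x)\Big\},\label{eq:up}\\
\lV(x)&=\max\Big\{0,\max_{a\in\mcf_z(x)}\hat\mct\lV(x,a)-w(x)\Big\}.\label{eq:low}
\end{align}
The action $\hat\pi(x)$ attains the inner maximum in \eqref{eq:low}.

Each repetition of a test uses new data, so a fixed threshold could readmit a rejected action. The threshold in \eqref{eq:test} tightens just fast enough to prevent this. The proof of the next lemma is in Appendix \ref{ap:elim}.

\begin{lemma}\label{lem:nested}
On the good event, a pair that passes filters $1,\dots,i$ in some sweep also passed them in every earlier sweep that applied them. Hence $\mcf_1\supseteq\mcf_2\supseteq\cdots$. Moreover, $\pi^*$ is an $\mcf_z$-policy for all $z$, and $\lV_i\le V^*\le\uV_i$ for all $i$.
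\end{lemma}

\subsection{Sparse Covers}

The procedure \textsc{Cover} drives down the largest alarm probability of a surviving policy. Repeatedly running a policy that maximizes this probability may take on the order of $X$ rounds, since each round may explore a single path. We use a soft maximum instead. With $W(x_L)=0$ and $\hat u$ as in \eqref{eq:u}, let
\begin{align}
W(x)&=\bigg(\frac{e^{-\ell(x)}}{A}\sum_{a\in\mcf_z(x)}\hat u(x,a)^p\bigg)^{1/p}\in(0,1],\label{eq:W}\\
\sigma(a|x)&\propto\hat u(x,a)^{p-1},\qquad a\in\mcf_z(x).\label{eq:sigma}
\end{align}
The policy $\sigma$ explores many routes at once, but it is too large to store. We keep only $k(x)$ independent draws from $\sigma(\cdot|x)$. Each is obtained by reservoir sampling: an arriving action replaces the stored one with probability equal to its share of the total weight seen so far.

The number $k(x)$ is large enough for the traffic that the current level of $x$ allows. If more traffic arrives, the level rises, and the factor $e^{-\ell(x)}$ in \eqref{eq:W} records this as progress. This gives the key lemma of the upper bounds, proved in Appendix \ref{ap:cover}.

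\begin{lemma}\label{lem:cover}
On the good event, and outside a further event of probability $\delta/4$, every call of \textsc{Cover}$(\zeta)$ with $\zeta\ge2^{-\iota}$ has these properties.

(a) It returns within its $J$ rounds, unless the episodes run out.

(b) Its cover always has $|\mcc|\le2J\Gamma/\zeta=\wto(L^4X/\zeta)$ and occupies $\wto(L^4X)$ bits.

(c) If $z$ is its last sweep, every $\mcf_z$-policy has $\mbp\{\tau<L\}\le3\zeta$ for the returned cover.
\end{lemma}

\subsection{A Variant for Smaller Budgets}\label{sec:wide}

Below the threshold, the learner cannot afford one epoch per block. A \emph{$g$-wide sweep} applies no filters and joins the blocks of each layer into groups of at most $g$. For each group it deploys one probing policy, with $B$ the whole group and all its pairs live. It repeats this probe once per block, recording only the pairs of that block. Such a sweep takes at most
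\begin{equation}\label{eq:wide}
L+\frac{2XA}{gb}\ \text{ epochs and }\ 2gLA|\mcc|\ \text{ episodes.}
\end{equation}
Here $\mcf_z$ contains all pairs, and Lemmas \ref{lem:good} and \ref{lem:cover} apply unchanged. Define
\begin{equation}\label{eq:eps}
\varepsilon=\Big(\frac{LX^2A^2}{UMT}\Big)^{1/3},\quad
g=\Big\lceil\frac{8XA}{Ub}\Big\rceil,\quad
\zeta=J^2N_0\varepsilon^2 .
\end{equation}

The algorithm RESC-W calls \textsc{Cover}$(\zeta)$ with $gJ$-wide sweeps. It then makes one $g$-wide sweep whose probes are $J^2$ times longer and use $\bar s(x)=J^2s(x)$ samples. This sweep sets $\lV=0$ at $x_L$ and at states of level zero, where $\hat\pi$ is arbitrary. Elsewhere, $\hat\pi(x)$ maximizes
\begin{equation}\label{eq:pess}
\underline Q(x,a)=\hat\mct\lV(x,a)-C\sqrt{\frac{\hat v(x,a)\iota}{\bar s(x)}}-\frac{CL\iota}{\bar s(x)},
\end{equation}
and $\lV(x)=\max\{0,\underline Q(x,\hat\pi(x))\}$. Here $\hat v$ is the sample variance of the terms averaged in $\hat\mct\lV$. Finally, RESC-W runs $\hat\pi$ in all remaining episodes.

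\begin{remark}
Floating-point numbers of $O(\iota)$ bits suffice. The proof of Lemma \ref{lem:good} gives half of its stated tolerances, and the other half absorbs rounding. Indeed, rounding a stored value at $x$ amounts to scaling or shifting all estimates at $x$ by a common amount. The last term of \eqref{eq:pess} absorbs rounding in the same way. Rounding the sampling probabilities changes the law of the run by at most $\delta/4$ in total variation. We therefore analyze exact arithmetic.
\end{remark}

\section{Main Results}

In the first two theorems, $\kappa$ is a fixed, sufficiently large polynomial in $\iota$, and we assume
\begin{equation}\label{eq:min}
M\ge\kappa L^4X,\qquad U\ge\kappa L^2 .
\end{equation}
Half of the memory serves as the buffer, so $b=\Theta(M/\iota)$ and $b\ge X$. By Lemma \ref{lem:cover}, the other half holds the covers and filters.

\begin{theorem}\label{thm:above}
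If \eqref{eq:min} holds and $UM\ge\kappa LXA$, then RESC is an $(M,U)$-learner, and with probability at least $1-\delta$,
\[
\Reg\le\wto\big(L^3\sqrt{XAT}+L^9XA\big).
\]
\end{theorem}

\begin{proof}
Each block of a sweep takes at most $K$ probes. The number of epochs is therefore at most
\[
ZK(L+2XA/b)+Z+1=\wto(L^2+LXA/M),
\]
which is at most $U$ by the choice of $\kappa$.

Let $z_i$ be the sweep that creates filter $i$. Let $\mcg_0$ contain all pairs, and define
\begin{align*}
\mcg_i&=\{(x,a)\in\mcf_{z_i}:\mct\uV_i(x,a)-\lV_i(x)\ge-2Zw_i(x)\},\\
\Delta_i&=3L^22^{-i}+\sqrt{3\cdot2^{-i}/L}.
\end{align*}
The following lemma is proved in Appendix \ref{ap:elim}.

\begin{lemma}\label{lem:value}
On the events of Lemmas \ref{lem:good} and \ref{lem:cover}, a pair that passes filters $1,\dots,i$ in some sweep lies in $\mcg_i$. Every $\mcg_i$-policy is $10Z\Delta_i$-optimal, and the policy $\hat\pi$ of phase $i$ is $4\Delta_i$-optimal.
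\end{lemma}

Write $\Reg=\textsc{Explore}+\textsc{Commit}$, where the second term comes from the final run of $\hat\pi$.

\noindent{\bf Bounding \textsc{Explore}:} Say that an episode has type $i$ if it belongs to a probe with the finished or unfinished cover $\mcc_i$, or to a run that adds a policy to $\mcc_i$. Such an episode plays only pairs that have passed filters $1,\dots,i-1$, so its regret is at most $10Z\Delta_{i-1}$. There are at most $(ZLA+1)|\mcc_i|=\wto(L^6XA2^i)$ episodes of type $i$. Summing over $i\le K\le\iota$ gives
\[
\textsc{Explore}\le\wto\big(L^9XA+L^{13/2}XA\,2^{K/2}\big).
\]

\noindent{\bf Bounding \textsc{Commit}:} By Lemma \ref{lem:value},
\[
\textsc{Commit}\le O\big(TL^22^{-K}+TL^{-1/2}2^{-K/2}\big).
\]
Substituting the value of $K$ in both bounds proves the theorem.
\end{proof}

Since $\Reg\le LT$, the bound is $\wto(L^5\sqrt{XAT})$ for every $T$. RESC needs $\wto(LT+L^4XA)$ arithmetic operations in total. If only Markov policies may be deployed, the components of each probe can be run one after another, which multiplies the number of epochs by at most $J$.

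\begin{theorem}\label{thm:below}
If \eqref{eq:min} holds and $UM\le XA$, then RESC-W is an $(M,U)$-learner, and with probability at least $1-\delta$,
\[
\Reg\le\wto\big(LT(\varepsilon+L^6\varepsilon^2)\big).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:wide}, the number of epochs is at most $(J+1)(L+1)+4XA/(gb)\le U$. Since $\zeta\ge\varepsilon^2\ge1/T$, Lemma \ref{lem:cover} applies and gives $J^2|\mcc|\le2CX\iota/\varepsilon^2$. The number of episodes before the final run is therefore at most
\[
5gLAJ^2|\mcc|=\wto(gLXA/\varepsilon^2)=\wto(\varepsilon T),
\]
and each of them has regret at most $L$. The next lemma, proved in Appendix \ref{ap:pess}, bounds the regret of the remaining episodes.

\begin{lemma}\label{lem:pess}
On the events of Lemmas \ref{lem:good} and \ref{lem:cover}, and outside a further event of probability $\delta/4$, the policy $\hat\pi$ of RESC-W is $\wto(L\varepsilon+L^7\varepsilon^2)$-optimal.
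\end{lemma}

Adding the two contributions proves the theorem.
\end{proof}

The leading term is $LT\varepsilon=L^{4/3}(X^2A^2/(UM))^{1/3}T^{2/3}$. The next theorem shows that, for $UM\le cXA$, Theorem \ref{thm:below} is optimal up to logarithms once $\varepsilon\le L^{-6}$. For all $T$ it is optimal within $\wto(L^3)$, because $\min\{1,L^6\varepsilon^2\}\le L^3\varepsilon$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $L\ge4$, $X\ge6L$, $A\ge2$ and $M\ge\log_2(2AT)$, and define $\varepsilon$ by \eqref{eq:eps}. There is a layering of $X$ states such that every $(M,U)$-learner has, on some MDP with this layering,
\begin{align*}
&\text{(i)}\ \ \mbe\,\Reg\ge cLT &&\text{if } M\le X/500,\\
&\text{(ii)}\ \ \mbe\,\Reg\ge\frac{cLT\min\{1,\varepsilon\}}{\log(2A)} &&\text{if } UM\le cXA.
\end{align*}
\end{theorem}

\begin{proof}
We bound the average regret under a prior on MDPs, so we may fix the seed. The learner then draws its policies from a fixed set of at most $T2^M\le4^M$ policies.

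\noindent{\bf The instances:} Let $H=\lfloor L/2\rfloor$ and $S=\lfloor(X-3L)/H\rfloor$. Each of the layers $1,\dots,H$ has $S$ \emph{decision states}, so there are $n=HS\ge X/3$ of them. The initial state leads to a uniform decision state of layer 1.

A winning chain and a losing chain run through layers $2,\dots,L-1$, and a drawing chain runs through layers $H+1,\dots,L-1$. A chain cannot be left before $x_L$. In layers $H+1,\dots,L-1$, the three chains pay $1$, $0$ and $1/2$ per step, respectively. All other rewards are zero, so a win is worth $R=L-1-H\ge L/4$. Unused states are unreachable.

An action at a decision state has one of three types.
\begin{itemize}
\item A \emph{fatal} action enters the losing chain.
\item An \emph{ordinary} action triggers a \emph{toss} with probability $1/H$, which enters the winning or the losing chain with equal probabilities. Otherwise it leads to a uniform decision state of the next layer, or to the drawing chain after layer $H$.
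\item A \emph{special} action does the same, except that its toss wins with probability $(1+\mu)/2$.
\end{itemize}
The occupancy $q^\pi(e)$ of a decision pair $e$ depends only on $\pi$ and on the fatal pairs in earlier layers. Let $\beta(\pi)\le1$ be the total occupancy of fatal pairs. Then
\[
V(\pi)=\frac R2\Big(1-\beta(\pi)+\frac\mu H\sum_{e\text{ special}}q^\pi(e)\Big).
\]
A decision state in layer $h$ is reached with probability at most $(1-1/H)^{h-1}/S$, with equality if fatal actions are avoided. This number lies in $[1/(3S),1/S]$. Under our priors, every decision state has a non-fatal action and at most one special action. Hence
\begin{equation}\label{eq:gap}
V^*(x_0)-V(\pi)\ge\frac R2\beta(\pi)+\frac{R\mu}{2H}\sum_{e\text{ special}}\!\Big(\frac1{3S}-q^\pi(e)\Big)_+.
\end{equation}

\noindent{\bf Part (i):} Take $\mu=1$ and no fatal actions. Give each decision state one independent uniform special action. The suboptimality of a fixed policy is $R/(2H)$ times a sum of $n$ independent terms in $[0,1/S]$, each with mean at least $1/(6S)$. By Hoeffding's inequality, it is below $R/24$ with probability at most $e^{-n/72}$. Since $4^Me^{-n/72}\le1/2$, the expected regret is at least $RT/48$.

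\noindent{\bf Part (ii):} By part (i), we may assume $M>X/500$. Action 1 is always ordinary. The other $d=n(A-1)\ge XA/6$ decision pairs are \emph{candidates}, and each is fatal independently with probability $1/2$. Each decision state $x$ also draws a uniform candidate action $a_x$ and a fair bit $\chi_x$, independently. The pair $(x,a_x)$ is special if $\chi_x=1$ and it is not fatal. Set
\begin{gather*}
\varepsilon_0=\min\{1,\varepsilon\},\quad\lambda=\log_2(512A),\quad\mu=c_1\varepsilon_0/\lambda,\\
k=\Big\lfloor\frac d{100U}\Big\rfloor,\qquad\theta(\pi)=\frac{8(\beta(\pi)+\mu)}k .
\end{gather*}
Here $c_1$ is a small absolute constant, and $c$ is chosen small after $c_1$. Then $k\ge XA/(1200U)\ge M/(1200c)\ge96S$, so $\theta(\pi)\le1/(6S)$.

A candidate $e$ is \emph{heavy} for $\pi$ if $q^\pi(e)>\theta(\pi)$. Let $T'$ be the largest $t\in\{0,\dots,T\}$ with $\sum_{t'\le t}\beta(\pi^{(t')})\le\mu T$. Let $E_e$ be the event that $e$ is heavy in one of the first $T'$ episodes. The next two lemmas are proved in Appendix \ref{ap:lower}. The first says that the learner can single out only a few pairs. The second says that it learns little about the others.

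\begin{lemma}\label{lem:heavy}
With probability at least $0.99$, the fatal set is such that, in every possible run, fewer than $Uk$ candidates are ever heavy.
\end{lemma}

\begin{lemma}\label{lem:info}
Fix such a fatal set and any set $\Sigma$ of special pairs. Let $\mbp_{\Sigma+e}$ be the law of the run when $e$ is made special as well. Then $\sum_e\mbp_{\Sigma+e}(E_e)\le0.03d$, where the sum is over the ordinary candidates.
\end{lemma}

Condition on a fatal set as in Lemma \ref{lem:heavy}, and let $\Sigma$ be drawn from the prior. A non-fatal candidate $e=(x,a)$ is special with probability $1/(2(A-1))$, whereas $\chi_x=0$ with probability $1/2$. Both events are independent of the draws at the other states. Therefore
\[
\mbp\{e\in\Sigma,\,E_e\}=\frac{\mbe\big[\mathbb I\{\chi_x=0\}\,\mbp_{\Sigma+e}(E_e)\big]}{A-1}.
\]
By Lemma \ref{lem:info}, these probabilities sum to at most $0.03n$. Without conditioning, there are $n/4$ special pairs on average. So the number $n'$ of special pairs $e$ for which $E_e$ fails has mean at least $(0.25-0.03-0.01)n\ge n/5$.

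If $T'=T$, then \eqref{eq:gap} gives $\Reg\ge R\mu Tn'/(12n)$. If $T'<T$, it gives the larger bound $\Reg\ge R\mu T/2$. Thus $\mbe\,\Reg\ge R\mu T/60$, which proves (ii).
\end{proof}

\begin{remark}
For $M>X/500$, part (ii) does not depend on charging the learner for the running policy. Its proof is unchanged if the times and memory contents of all earlier updates remain available for free. In particular, it covers a policy table of unlimited size that the learner reads at will and edits at each update.
\end{remark}

The three theorems, with $\delta=1/T$, give \eqref{eq:phases}. The lower bound in its last line is the usual unconstrained one, which already holds for contextual bandits \cite{lattimore}.

\section{Conclusion}

Up to logarithms and powers of $L$, square-root regret in an episodic MDP needs enough memory to hold a policy and a product $UM$ as large as a Q-table. These two conditions also suffice for the rate $\sqrt{XAT}$. If the product is smaller, the learner cannot test most actions without also playing bad ones, and the regret grows as $T^{2/3}$. It remains open whether the exact rate $L\sqrt{XAT}$ can be attained with both $UM=\wto(XA)$ and $M=\wto(X)$ when $A\ge L$.

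\appendices

\section{Proof of Lemma \ref{lem:good}}\label{ap:good}

There are at most $T$ nonempty probes and covers. We use $O(XAT)$ events, each failing with probability $O(e^{-t})$. A union bound thus works with $t=c_0\iota$, where the absolute constant $c_0$ does not depend on $C$. For large $C$, we have $t/N_0\le\eta^2/100$.

(a) Update $\hat N(x)$ and $N(x)$ episode by episode. A Bernoulli variable $I$ with mean $q$ has $\mbe2^I\le e^q$ and $\mbe2^{-I}\le e^{-q/2}$. Hence $2^{\hat N}e^{-N}$ and $2^{-\hat N}e^{N/2}$ are supermartingales. Ville's inequality gives $\hat N\le2N+N_0$ and $N\le2\hat N+N_0$ at all times. The claim follows, because $\hat N<16s$ always holds and $\hat N\ge8s$ when $\ell\ge1$.

(b) The claims are trivial at level zero. Otherwise, condition on the past at the start of the probe. The number of samples of a live pair is a sum of independent Bernoulli variables with total mean at least $3s$. It is below $s$ with probability at most $e^{-2s/3}\le e^{-t}$. The same argument applies to the longer probes of RESC-W.

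The successive outcomes at a pair are independent and identically distributed. Hoeffding's inequality gives $|\hat\mct V-\mct V|\le L\sqrt{t/(2s)}\le w/2$. The variance of $W$ at the next state is at most $PW$, and $u\ge\max\{\alpha,PW\}$. Bernstein's inequality therefore gives
\[
|\hat u-u|\le\sqrt{2PW\,t/s}+t/s\le\eta u/6 .
\]
This implies $e^{-\eta/2}u\le\hat u\le e^{\eta/2}u$.

\section{Proof of Lemmas \ref{lem:nested} and \ref{lem:value}}\label{ap:elim}

Write $f_i(x,a)=\mct\uV_i(x,a)-\lV_i(x)$. A pair that passes \eqref{eq:test} in sweep $z$ has
\begin{equation}\label{eq:passed}
f_i(x,a)\ge-2(Z-z+1)w_i(x).
\end{equation}
In a sweep $z'<z$, any estimate of $f_i(x,a)$ was then at least $-(2(Z-z')+1)w_i(x)$, so the pair passed if it was tested. Induction on the filter index proves the first two claims of Lemma \ref{lem:nested}.

The remaining claims follow by induction on the phase. If $\pi^*$ is an $\mcf_{z_i}$-policy, backward induction in \eqref{eq:up} and \eqref{eq:low} gives $\uV_i\ge V^*$. It also shows that $\lV_i$ is at most the value function of $\hat\pi$, and hence at most $V^*$. Thus $f_i(x,\pi^*(x))\ge0$, and these pairs always pass filter $i$. This proves Lemma \ref{lem:nested}.

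The first claim of Lemma \ref{lem:value} follows from Lemma \ref{lem:nested} and \eqref{eq:passed}. The bound for $\mcg_0$ is trivial, so fix $i\ge1$. Let $\bar w(x_L)=0$ and
\[
\bar w(x)=w_i(x)+\max_{a\in\mcf_{z_i}(x)}P\bar w(x,a).
\]
Then $\bar w(x_0)=\mbe\sum_{h<L}w_i(x_h)$ under some $\mcf_{z_i}$-policy. By Lemmas \ref{lem:nested} and \ref{lem:cover}, this policy has $\mbp\{\tau<L\}\le3\cdot2^{-i}$. Splitting the sum at $\tau$ and using \eqref{eq:alarm} with the Cauchy--Schwarz inequality gives
\[
\bar w(x_0)\le3L^22^{-i}+\eta L\sqrt{3L2^{-i}}\le\Delta_i .
\]

Let $D=\uV_i-\lV_i$. The maximizing action $a$ in \eqref{eq:up} satisfies $D(x)\le4w_i(x)+PD(x,a)$. Hence $D\le4\bar w$, and $\hat\pi$ is $4\Delta_i$-optimal. For $(x,a)\in\mcg_i$,
\begin{align*}
V^*(x)-\mct V^*(x,a)&\le D(x)+PD(x,a)-f_i(x,a)\\
&\le8\bar w(x)+2Zw_i(x).
\end{align*}
The suboptimality of a policy is the expected sum of the left-hand sides along its trajectory. Under a $\mcg_i$-policy, both $\mbe\,\bar w(x_h)$ and $\mbe\sum_hw_i(x_h)$ are at most $\bar w(x_0)$. Its suboptimality is thus at most $(8L+2Z)\Delta_i\le10Z\Delta_i$.

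\section{Proof of Lemma \ref{lem:cover}}\label{ap:cover}

Consider one round, with survivor set $\mcf$, sampled policy $\pi$ and run length $n$. Primes denote the quantities of the next round. Sums over actions range over $\mcf(x)$, and sums over states omit $x_L$.

\noindent{\bf Parts (b) and (c):} By \eqref{eq:W}, every $(x,a)\in\mcf$ satisfies
\begin{equation}\label{eq:super}
PW(x,a)\le u(x,a)\le e^{1/L+\eta}W(x).
\end{equation}
Note that $e^{1+\eta L}\le3$. Iterating \eqref{eq:super} shows that, under any $\mcf$-policy, the probability of an alarm from $x$ onward is at most $3W(x)$. This proves (c). It also shows that
\begin{equation}\label{eq:mass}
\sum_{x\in\mcx_h}q^\pi(x)W(x)\le3W(x_0).
\end{equation}

Since $\alpha'\le\alpha$ and $W'\le1$, we have
\begin{equation}\label{eq:next}
u'\le\alpha+(1-\alpha)PW'.
\end{equation}
Together with $\mcf'\subseteq\mcf$, backward induction gives, for $x\in\mcx_h$,
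\begin{equation}\label{eq:mono}
W'(x)\le e^{2\eta(L-h)-(\ell'(x)-\ell(x))/p}\,W(x).
\end{equation}
Over all rounds, $W$ therefore grows by a factor of at most $e^{2\eta LJ}\le2$.

A round adds a policy only if $W(x_0)>\zeta$, and it has $nW(x_0)\le2\Gamma$. This gives the bound on $|\mcc|$. To bound the memory, let $W_j$ be the function computed in round $j$. For every policy $\pi_j$ already in the cover, $W^-\le2W_j$. Since $s\le N_0+N$, Eq. \eqref{eq:mass} yields
\begin{align*}
\sum_xs(x)W^-(x)&\le XN_0+2\sum_jn_j\sum_xq^{\pi_j}(x)W_j(x)\\
&\le XN_0+12LJ\Gamma\le13LJ\Gamma.
\end{align*}
Hence $\sum_xk(x)\le X+13CL^2JX$ in every round. Summing over at most $J$ rounds proves (b).

\noindent{\bf Part (a):} Define a flow $\nu$ and a set of \emph{saturated} states, layer by layer. Set $\nu(x_0)=1$, call $x$ saturated if $n\nu(x)>33s(x)$, and put
\[
\nu(y)=\sum_{x\text{ unsat.}}\nu(x)(1-\alpha(x))\sum_a\pi(a|x)P(y|x,a).
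\]
Then $\nu\le q^\pi$. By Lemma \ref{lem:good}(a), the level of every saturated state rises in this round. Let
\[
\rho=\sum_{x\text{ unsat.}}\nu(x)\alpha(x).
\]
Define $Y=0$ at $x_L$ and at saturated states, and elsewhere
\[
Y(x)=\alpha(x)+(1-\alpha(x))\sum_a\sigma(a|x)PY(x,a).
\]
Thus $\rho$ and $Y(x_0)$ are the probabilities, under $\pi$ and $\sigma$ respectively, that an alarm rings before a saturated state is reached. In particular, $Y\le3W$.

\begin{lemma}\label{lem:drop}
If $Y(x_0)\le W(x_0)/4$, then $W'(x_0)\le e^{-1/(3p)}W(x_0)$.
\end{lemma}

\begin{proof}
Let $\Psi=(W')^p/W^{p-1}$, with $\Psi(x_L)=0$, and let $\gamma=e^{3\eta p}$. We show by backward induction that
\begin{equation}\label{eq:ind}
\Psi(x)\le\gamma^{L-h}\big(W(x)/e+Y(x)\big),\qquad x\in\mcx_h .
\end{equation}
For a saturated state, this follows from \eqref{eq:mono}. Fix an unsaturated state $x$, and use the subscript $a$ for evaluation at $(x,a)$. By \eqref{eq:next} and H\"older's inequality,
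\[
(u'_a)^p\le u_a^{p-1}\big(\alpha+(1-\alpha)P_a\Psi\big).
\]
Let $\phi_a=W(x)\hat u_a^{p-1}/\sum_{a'}\hat u_{a'}^p$. Using $\ell'\ge\ell$, $\mcf'\subseteq\mcf$ and Lemma \ref{lem:good}(b), we obtain
\begin{equation}\label{eq:psi}
\Psi(x)\le e^{2\eta p}\sum_a\phi_a\big(\alpha+(1-\alpha)P_a\Psi\big).
\end{equation}
The weights satisfy $\sum_a\phi_au_a\le e^\eta W(x)$. They also satisfy $\phi_a\le\sigma(a|x)$, because the power mean inequality gives
\[
\frac{W(x)}A\sum_a\hat u_a^{p-1}\le\Big(\frac1A\sum_a\hat u_a^p\Big)^{\frac1p+\frac{p-1}p}.
\]
By the induction hypothesis, the bracket in \eqref{eq:psi} is at most
\[
\gamma^{L-h-1}\big(u_a/e+\alpha+(1-\alpha)P_aY\big).
\]
The two properties of $\phi$ now give \eqref{eq:ind}. Finally, $\gamma^L=e^{p/J}\le1.1$, so
\[
\big(W'(x_0)/W(x_0)\big)^p\le1.1\,(1/e+1/4)\le e^{-1/3}.
\]
\end{proof}

\begin{lemma}\label{lem:sparse}
Condition on the past and on the estimates of the current sweep, and suppose that the conclusions of Lemma \ref{lem:good} have held so far. Then $Y(x_0)\le\rho+W(x_0)/8$ with probability at least $1/2$.
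\end{lemma}

\begin{proof}
The new lists do not influence the current sweep. Under the conditioning, their entries are therefore independent draws from $\sigma$. Let
\[
\xi(y)=\sum_{x\text{ unsat.}}\nu(x)(1-\alpha(x))\sum_a(\sigma-\pi)(a|x)P(y|x,a).
\]
Telescoping $\sum_{x\in\mcx_h}\nu(x)Y(x)$ over $h$ gives
\[
Y(x_0)=\rho+\sum_y\xi(y)Y(y)\le\rho+3\sum_y|\xi(y)|W(y).
\]

Given the lists before layer $h$, the flow and the saturated states in $\mcx_h$ are fixed. For $y\in\mcx_{h+1}$, the variable $\xi(y)$ is then a sum of independent centered terms. By \eqref{eq:super}, $\sum_y(P(y|x,a)W(y))^2\le9W(x)^2$. Hence, conditionally on those lists,
\[
\mbe\sum_{y\in\mcx_{h+1}}\xi(y)^2W(y)^2\le9\sum_{x\in\mcx_h\text{ unsat.}}\frac{\nu(x)^2W(x)^2}{k(x)} .
\]
An unsaturated state has $\nu(x)\le33s(x)W(x_0)/\Gamma$. Since $W\le2W^-$, the choice of $k(x)$ gives
\[
\frac{\nu(x)W(x)}{k(x)}\le\frac{66\,W(x_0)}{CLX}.
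\]
By \eqref{eq:mass}, the conditional expectation is at most $1782\,W(x_0)^2/(CLX)$. Summing over layers and applying the Cauchy--Schwarz inequality, we get
\[
\mbe\sum_y|\xi(y)|W(y)\le\sqrt{1782/C}\;W(x_0)\le W(x_0)/48
\]
for large $C$. Markov's inequality proves the claim.
\end{proof}

It remains to count rounds. Fix a state $x$ and a level $l$, and consider the rounds in which $x$ has level $l$ and is unsaturated. The last of them has $n\nu(x)\le33\cdot2^lN_0$. The earlier ones together obey the same bound, by Lemma \ref{lem:good}(a) at the start of the last one. Multiplying by $2^{-l}$ and summing over states and levels gives
\[
\sum_{\text{rounds}}n\rho\le66XN_0\iota=66J\Gamma/C.
\]
A round with $\rho>W(x_0)/8$ has $n\rho>\Gamma/8$. So there are at most $528J/C\le J/8$ such rounds.

Call a round \emph{accurate} if the inequality of Lemma \ref{lem:sparse} holds. Also call it accurate if it is not reached, or if a conclusion of Lemma \ref{lem:good} has already failed. By Azuma's inequality, at least $J/4$ of the first $J-1$ rounds are accurate, except with probability $e^{-J/10}$. Over at most $\iota$ calls, these exceptions have total probability at most $\delta/4$.

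If the call completes its $J$th sweep, Lemma \ref{lem:drop} has therefore applied in at least $J/8$ rounds. Using \eqref{eq:mono} for the other rounds, we conclude that
\[
W_J(x_0)\le2e^{-J/(24p)}=2e^{-C\iota/24}\le2^{-\iota}\le\zeta .
\]
The call then returns, which proves (a).

\section{Proof of Lemma \ref{lem:pess}}\label{ap:pess}

Let $v(x,a)$ be the variance estimated by $\hat v(x,a)$. For $\bar s\ge2$ independent, identically distributed samples in $[0,L]$, Theorem 10 of \cite{maurer} states that
\[
|\sqrt{\hat v}-\sqrt v|\le L\sqrt{2t/(\bar s-1)}
\]
with probability at least $1-2e^{-t}$. Combine this with Bernstein's inequality and take a union bound with $t=O(\iota)$. For large $C$, outside an event of probability $\delta/4$, all pairs of positive level satisfy
\begin{equation}\label{eq:bern}
0\le\mct\lV-\underline Q\le O\big(\sqrt{v\iota/\bar s}+L\iota/\bar s\big).
\end{equation}
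By the left inequality, $\lV$ is at most the value function of $\hat\pi$. It remains to bound $V^*(x_0)-\lV(x_0)$.

Take all expectations under $\pi^*$. Write $v_h=v(x_h,a_h)$ and $d_h=\mct\lV(x_h,a_h)-\lV(x_h)$, and let $\Delta=\mbe\sum_{h<\tau}(d_h)_+$. Unrolling the Bellman equation up to $\tau$ gives
\[
V^*(x_0)-\lV(x_0)\le\Delta+3L\zeta .
\]

Let $G_h\in[0,L]$ equal $L-\lV(x_h)$ minus the reward collected before layer $h$. Given the history through $x_h$ and its alarm, the mean of $G_{h+1}^2$ is
\[
(G_h-d_h)^2+v_h\ge G_h^2-2L(d_h)_++v_h .
\]
Summing over $h<\tau$ gives $\mbe\sum_{h<\tau}v_h\le L^2+2L\Delta$. By \eqref{eq:alarm} and Lemma \ref{lem:cover}(c),
\[
\mbe\sum_{h<\tau}\frac1{\bar s(x_h)}\le\frac{3\zeta}{J^2N_0}=3\varepsilon^2 .
\]
Since $\lV(x)\ge\underline Q(x,a)$, Eq. \eqref{eq:bern} and the Cauchy--Schwarz inequality yield
\[
\Delta\le O\big(\varepsilon\sqrt{\iota(L^2+L\Delta)}+L\iota\varepsilon^2\big).
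\]
Hence $\Delta=\wto(L\varepsilon+L\varepsilon^2)$. The lemma follows because $\zeta=\wto(L^6\varepsilon^2)$.

\section{Proof of Lemmas \ref{lem:heavy} and \ref{lem:info}}\label{ap:lower}

\noindent{\bf Few pairs are heavy:} Consider the thresholds $2^i\cdot8\mu/k$ for integers $0\le i\le\log_2(2/\mu)$. Since $\varepsilon_0\ge1/T$ and $\lambda\le5A$, there are at most $2/\mu\le5\cdot2^M/c_1$ of them.

Fix one of the at most $4^{MU}$ possible sequences of policies, and fix one threshold for each policy. Call a candidate \emph{marked} if its occupancy under some policy of the sequence exceeds that policy's threshold. Reveal the fatal pairs in order of layers. Whether a pair is marked is known before it is revealed. So the successive marked pairs are fatal according to independent fair coins. By Hoeffding's inequality, the probability that at least $Uk$ pairs are marked but fewer than $Uk/4$ of them are fatal is at most $e^{-Uk/8}$. A union bound over all choices gives
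\[
\big(5\cdot8^Me^{-k/8}/c_1\big)^U\le0.01,
\]
because $k\ge M/(1200c)$ and $c$ is small.

Now take any run. For each of its policies $\pi$, choose the threshold in $(\theta(\pi)/2,\theta(\pi)]$. All heavy pairs are then marked. Each policy marks at most $2\beta(\pi)/\theta(\pi)<k/4$ fatal pairs. Outside the exceptional event, fewer than $Uk$ pairs are therefore marked. This proves Lemma \ref{lem:heavy}.

\noindent{\bf Segments:} For Lemma \ref{lem:info}, let $\mbp$ be the law of the run with special set $\Sigma$, and put $D=H/\varepsilon_0^2\ge1$. Cut the first $T'$ episodes into segments. A segment with policy $\pi$ ends with its epoch, at time $T'$, or after $\lfloor D/\theta(\pi)\rfloor\ge D/(2\theta(\pi))$ episodes, whichever comes first.

We have $\sum_{t\le T'}\theta(\pi^{(t)})\le16\mu T/k$. Since $\varepsilon_0^3T\le LX^2A^2/(UM)$ and $L\le3H$, the number of segments is at most
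\begin{equation}\label{eq:segs}
U+\frac{32\mu T}{kD}\le(c+2^{17}c_1)\frac{XA}M\le10^{-5}\frac dM\le A
\end{equation}
for small $c_1$ and $c$.

The \emph{message} of a segment consists of its end time and the memory at that time, so it takes at most $4^M$ values. As the fatal set is fixed, the earlier messages determine whether another segment follows, together with its policy and initial memory. In particular, the sequence of messages determines every event $E_e$.

\noindent{\bf Truncated alternatives:} Let $e$ be an ordinary candidate. Within a segment, start $\Lambda_e$ at 1. Multiply it by $1+\mu$ for each winning toss at $e$ and by $1-\mu$ for each losing one. Freeze it when it leaves $[1/2,2]$, and freeze it from the start if $e$ is heavy in that segment. Then $\Lambda_e\in[1/4,3]$. Let $\mbp_e'$ be the law in which tosses at $e$ are biased while $\Lambda_e$ is unfrozen, and are fair otherwise.

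The laws $\mbp_e'$ and $\mbp_{\Sigma+e}$ can be coupled until $e$ becomes heavy or $\Lambda_e$ leaves $[1/2,2]$. To bound the probability of the latter, take $t=\pm\lambda$. For small $c_1$, Taylor's theorem shows that a biased toss multiplies $\Lambda_e^t$ on average by
\[
\tfrac12\big((1+\mu)^{t+1}+(1-\mu)^{t+1}\big)\le1+2\lambda^2\mu^2 .
\]
If $e$ is not heavy, an episode has a toss at $e$ with probability at most $\theta(\pi)/H$. Over a segment, the expected growth factors thus multiply to at most $\exp(2\lambda^2\mu^2D/H)=\exp(2c_1^2)\le2$. Ville's inequality, for both signs of $t$, bounds the exit probability by $4\cdot2^{-\lambda}=1/(128A)$ per segment. By \eqref{eq:segs},
\begin{equation}\label{eq:couple}
\mbp_{\Sigma+e}(E_e)\le\mbp_e'(E_e)+1/128 .
\end{equation}

\noindent{\bf Information in one message:} Condition on the earlier messages. Continue the segment virtually to its full length $\lfloor D/\theta(\pi)\rfloor$, with the same policy, and compute $\Lambda_e$ on this extended run. The message $m$ is a function of the extended run, and $\Lambda_e$ is the likelihood ratio of that run. Hence
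\[
\bar\Lambda_e(m)\triangleq\frac{\mbp_e'(m)}{\mbp(m)}=\mbe[\Lambda_e\,|\,m]\ge\tfrac14 .
\]

Under $\mbp$, the episodes of the extended run are independent, and each has at most one toss. Given the locations of all tosses, the variables $\Lambda_e$ are therefore independent with mean 1. By Hoeffding's lemma, every real vector $y$ satisfies
\[
\mbe\exp\langle y,\Lambda-1\rangle\le\exp\|y\|_2^2 .
\]
Restricting to one message and applying Jensen's inequality gives
\[
\langle y,\bar\Lambda(m)-1\rangle\le\|y\|_2^2+\ln(1/\mbp(m)).
\]
Choose $y=(\bar\Lambda(m)-1)/2$ and average over $m$. The entropy of the message is at most $\ln4^M$, so $\mbe\|\bar\Lambda-1\|_2^2\le6M$.

For $z\ge1/4$, we have $-\ln z\le1-z+2(z-1)^2$. Since $\mbe\bar\Lambda_e=1$, the Kullback--Leibler divergences $\mbe[-\ln\bar\Lambda_e]$ of one message sum over $e$ to at most $12M$. By the chain rule and \eqref{eq:segs}, the divergences of the whole message sequence sum to at most $1.2\cdot10^{-4}d$. Pinsker's inequality and the Cauchy--Schwarz inequality give
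\[
\sum_e\big(\mbp_e'(E_e)-\mbp(E_e)\big)\le0.008d .
\]
Finally, $\sum_e\mbp(E_e)\le Uk\le0.01d$ by Lemma \ref{lem:heavy}. With \eqref{eq:couple}, this yields $\sum_e\mbp_{\Sigma+e}(E_e)\le0.03d$ and proves Lemma \ref{lem:info}.

\end{document}
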